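# Compressed Distributed Gradient Descent without Feedback: Optimal Non-Convex Rates at Constant Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADC-DGD method of Zhang, Liu, Zhu and Bentley solves smooth non-convex consensus problems under any unbiased compression noise of bounded variance. Its stated rate for exact convergence is $o(1/\sqrt k)$, and later methods reach $O(1/k)$. These methods let the sender observe the corrupted version of its own message, and they amplify messages by a growing factor. We show that neither resource is needed. There are three results: i) on every strongly connected directed network, an algorithm that transmits only the values $\pm A$, and never observes their corruption, drives the squared gradient norm to zero at rate $o(1/k)$, almost surely and in expectation; ii) it finds an $\varepsilon$-stationary point in $O((1+\sigma^2/A^2)DL\Delta/\varepsilon^2)$ rounds after a start-up phase, where $\sigma^2$ is the noise variance, $D$ the diameter, $L$ the mean smoothness constant and $\Delta$ the initial gap; iii) this count is minimax optimal on every network, even among randomized algorithms that do observe the corruption.

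## I. Introduction

In network consensus optimization, $N$ nodes minimize the average $f$ of their private objectives by exchanging messages with their neighbors. Distributed gradient descent (DGD) [2] is the basic method for this task. Real links deliver only a quantized or noisy version of each message, and DGD with a constant consensus matrix does not converge under such persistent errors.

Zhang, Liu, Zhu and Bentley [1] addressed this with amplified-differential compression (ADC-DGD). A node multiplies the difference between its state and its neighbors' copy of that state by $k^\gamma$, and passes the result through an unbiased operator of bounded variance. Their theorems bound the squared gradient norm by $O(1/k)+O(\alpha^2)$ for a constant step-size $\alpha$, and by $o(1/\sqrt k)$ almost surely for diminishing step-sizes. Both assume a growth condition, and the second also assumes bounded gradients. Later work removed the error floor [3], [4].

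These methods depend on two resources. The first is *amplitude*: the bound in [1] on the transmitted values grows with $k$. The second is *feedback*: to form the next difference, the sender must know exactly what its neighbors received. It does not know this if the error arises in the channel or in the receiver's quantizer. This leaves three questions. *i) Is the rate of exact gradient descent attainable at constant amplitude without feedback? ii) If so, must one pay a logarithm of the horizon or of the network size, as repetition coding does? iii) What is the best dependence on the noise and the network?* Our answers are as follows.

- We give an algorithm, zoom-coded DGD (ZC-DGD), whose transmitted coordinates all equal $\pm A$. At every node, $\sum_k\mathbb E\|\nabla f(x_{i,k})\|^2=O(L\Delta)$. This yields an output with rate $o(1/k)$ almost surely, in place of $o(1/\sqrt k)$. We need no growth condition, no bound on the gradients and no reverse links.

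- One iteration costs one local gradient and $O((1+\sigma^2/A^2)D)$ rounds. The constant is absolute: there is no logarithm of the accuracy, the dimension, the degrees or $N$. The noise may be heavy-tailed, may depend on the past, and may be correlated across links.

- We prove a matching lower bound that allows feedback. Hence feedback improves the minimax round complexity by at most a constant factor.

Section II discusses earlier work, and Section III gives the model. Section IV contains the algorithm, the theorems and the main steps of the proofs. Section V concludes, and the appendices supply the remaining proofs.

## II. Related Work

*1) Compression with Feedback:* Yi et al. [3] obtained the non-convex rate $O(1/k)$ for compressors with bounded absolute error by rescaling differentials. Wang et al. [4] extended this to mixed absolute and relative errors. For compressors that are accurate only on bounded inputs, they proved $O(k^{-1/2})$, or $O(k^{-2/3})$ after one uncompressed round. BEER [5] and CED-EF [6] attain $O(1/k)$ with contractive compressors. In all of these methods, the sender's update uses the compressor's output.

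*2) Noisy Links and Coding:* Optimization with noisy or randomly quantized messages is commonly handled by small or diminishing consensus weights [7]–[9]. The resulting guarantees are polynomially slower than their noiseless counterparts.

Another approach uses Schulman's tree codes [10], which have been applied to control [13] and to consensus over erasure channels [14]. Rajagopalan and Schulman [11] simulate any finite-bit network protocol over noisy channels. Applied to quantized consensus, this gives exponentially fast averaging (see [15]), and it is the closest earlier route to our result. Its overhead is logarithmic in the maximum degree. For general protocols this is nearly unavoidable, already on a star [12]. We avoid it by not reproducing a noiseless transcript: a decoding error counts only in proportion to the weight of the link on which it occurs. To our knowledge, the optimal non-convex rate in the model below had not been determined.

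*3) Borrowed Tools:* We use tree codes [10] in the random convolutional form of [14], zooming quantizers [16], and a step length that doubles or halves, as in trust-region methods with random models [17]. The lower bound adapts the randomly rotated hard function of Carmon et al. [18]. Splitting such a function between distant nodes follows [19], [20], and slowing progress with a shared random compressor follows [21]. Our main new ingredient is a convex potential on pairs (estimate, radius). One linear inequality for this potential survives quantization, decoding errors, averaging and gradient evaluation.

## III. Network Consensus Optimization without Feedback

### A. The Problem and the Link Model

Consider a strongly connected directed graph with $N\ge2$ nodes and diameter $D$. Connected undirected graphs are a special case. Node $i$ has first-order access to $f_i:\mathbb R^P\to\mathbb R$, and the goal is a stationary point of
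$$f(x)=\frac1N\sum_{i=1}^Nf_i(x).$$

**Definition 1 (Unbiased Links without Feedback).** In each round, each node broadcasts a vector $z\in\mathbb R^P$ with $\|z\|^2\le PA^2$. Each out-neighbor receives its own copy $z+\epsilon$. Conditionally on the whole past, including the vectors being sent in this round,
$$\mathbb E[\epsilon]=0,\qquad \mathbb E\|\epsilon\|^2\le P\sigma^2 .$$
The sender does not observe $\epsilon$. We write $\nu=1+\sigma^2/A^2$.

This covers every unbiased compression operator of [1], applied with fresh randomness. It also covers additive channel noise followed by unbiased quantization at the receiver.

### B. Why Amplified Differentials Need Feedback: An Example

Without feedback, the natural substitute for the ADC-DGD message is $k^\gamma(x_k-x_{k-1})$. The receiver's copy then satisfies
$$\tilde x_k-x_k=\sum_{j\le k}\epsilon_j/j^\gamma .$$
For independent noise with $\mathbb E\|\epsilon_j\|^2=P\sigma^2$, the mean square of this error is at least $P\sigma^2$ for every $k$ and $\gamma$. The first error is never repaired, because the sender does not know it. Later messages must therefore keep protecting earlier ones.

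## IV. Zoom-Coded Distributed Gradient Descent (ZC-DGD)

We make one assumption on the objectives.

**Assumption 1.**

- (Lower boundedness) $f^*=\inf f$ is finite, and $f(0)-f^*\le\Delta$ with $\Delta>0$.
- (Smoothness) Each $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$. We put $L=\frac1N\sum_iL_i$.

Define
$$\pi_i=\frac{L_i}{NL},\qquad g_i=\frac{\nabla f_i}{L_i},\qquad g=\sum_i\pi_ig_i=\frac{\nabla f}{L},\qquad s_0=\sqrt{\Delta/L}.$$
The maps $g_i$ and $g$ are $1$-Lipschitz. Let $H$ be an upper bound on $\max_i\|g_i(0)\|/s_0$. It affects only the start-up time.

### A. The ZC-DGD Algorithm

Nodes exchange *pairs* $(z,r)\in\mathbb R^P\times(0,\infty)$, consisting of a center and a radius. A *coded link* carries them in steps $t=1,2,\dots$ and has three layers.

*1) Quantizer.* The symbols are $*$ and the vectors $q\in(16\sqrt P)^{-1}\mathbb Z^P$ with $\|q\|\le1$. They act on pairs by
$$q:\ (z,r)\mapsto(z+rq,\ r/2),\qquad *:\ (z,r)\mapsto(z,\ 2r).$$
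The sender keeps a pair $\xi(t)$, with $\xi(0)=(0,s_0)$. At step $t$ it has the state $\xi(t-1)=(z,r)$ and an input pair $w(t)=(u,\rho)$. If $\|u-z\|+\rho\le r$, it chooses $q$ by rounding each coordinate of $(u-z)/r$ toward zero. Otherwise it chooses $*$. Applying the chosen symbol gives $\xi(t)$.

The integer vector $16\sqrt Pq$ has $\ell_1$ norm at most $16P$. With signs, unary magnitudes, separators and a flag for $*$, a symbol therefore fits in $19P$ bits. Unused strings are read as $*$.

*2) Tree code.* Each of the $19P$ bit positions forms a stream $a_1,a_2,\dots$ over the steps. At step $t$, the stream is encoded as $\sum_{j\le t}a_j\tau_{t-j}\in\mathbb F_2^6$, where the fixed sequence $(\tau_j)$ comes from Lemma 2. This produces a block of $114P$ bits.

*3) Transmission and decoding.* The block is sent in $O(\nu)$ rounds with coordinates $\pm A$, as in Lemma 2. For each stream, the receiver finds a length-$t$ sequence whose encoding disagrees with the received one at the fewest steps. It applies the resulting $t$ symbols to $(0,s_0)$ and obtains the *decoded pair* $\hat\xi(t)$. We set $\hat\xi(0)=(0,s_0)$.

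---

**Algorithm 1: ZC-DGD.**

**Initialization:**

1. Fix a root, a shortest-path tree directed away from it, and a shortest-path tree directed toward it. Let $\Pi_i$ be the total $\pi$-weight of the subtree of $i$ in the second tree. Put $x_0=0$, $\lambda=7/8$ and $\delta=64^{-(2D+2)}$. Let $T$ and $T_0$ be the least nonnegative integers with
$$\lambda^T\le\delta^2/216,\qquad\lambda^{T_0}\le(1+H)^{-2}.$$
Put $t_{-1}=0$, $t_k=T_0+(k+1)T$ and $I_k=\{t_{k-1}+1,\dots,t_k\}$. Each tree has its own step counter, and coded links are never reset.

**Main Loop** (for $k=0,1,\dots$):

2. Run the steps $t\in I_k$ on the first tree. The root's input is $(x_k,\delta s_k)$. The input of any other node is the pair it decoded at step $t-1$. A node sends the same stream to all its children. Let $(x_{i,k},r_{i,k})$ be the pair that node $i$ decodes at step $t_k$. At the root, this pair is $(x_k,\delta s_k)$.

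3. Each node evaluates its gradient and forms the pair $\eta_{i,k}=(g_i(x_{i,k}),r_{i,k})$.

4. Run the steps $t\in I_k$ on the second tree. The input of node $i$ is
$$w_i(t)=\frac1{\Pi_i}\Big(\pi_i\eta_{i,k}+\sum_{c\text{ child of }i}\Pi_c\,\hat\xi_c(t-1)\Big).$$
At the end, the root forms the same combination from the pairs decoded at step $t_k$. Let $G_k$ be its center.

5. If $\|G_k\|\ge5s_k$, the root sets $x_{k+1}=x_k-s_kG_k/\|G_k\|$ and $s_{k+1}=2s_k$. Otherwise it sets $x_{k+1}=x_k$ and $s_{k+1}=s_k/2$.

**Output:** For each $m\ge0$, node $i$ draws $J_m$ uniformly from $\{2^m,\dots,2^{m+1}-1\}$, independently of the run. After $k\ge2$ iterations it reports $y_{i,k}=x_{i,J_m}$, where $m=\lfloor\log_2k\rfloor-1$.

---

Three remarks on the algorithm: i) The factor $1/r$ plays the part of $k^\gamma$ in ADC-DGD. It can decrease as well as increase, and the two ends of a link need not agree on it. ii) Since $T=O(D)$, the first $k$ iterations take
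$$O\big(\nu\,(Dk+\log(2+H))\big)\tag{1}$$
rounds. iii) Given $(\tau_j)$, decoding takes expected polynomial time (Appendix B).

### B. Main Convergence Results

Theorems 1 and 2 hold under Assumption 1, for any noise allowed by Definition 1. The letters $c$ and $C$ denote positive absolute constants. The first result concerns agreement between the nodes.

**Theorem 1 (Consensus).** *For every node $i$,*
$$\sum_{k\ge0}\mathbb E\|x_{i,k}-x_k\|^2\le24\Delta/L .$$

The second is the main result.

**Theorem 2 (Exact Convergence).** *For every node $i$,*
$$\sum_{k\ge0}\mathbb E\|\nabla f(x_{i,k})\|^2\le7000\,L\Delta .\tag{2}$$
*Moreover:*

*(a) $\|\nabla f(y_{i,k})\|^2=o(1/k)$, almost surely and in expectation.*

*(b) For $\varepsilon^2\le L\Delta$, the bound $\mathbb E\|\nabla f(y_{i,k})\|^2\le\varepsilon^2$ holds after $O(L\Delta/\varepsilon^2)$ gradient evaluations per node and*
$$O\Big(\Big(1+\frac{\sigma^2}{A^2}\Big)\Big(\frac{DL\Delta}{\varepsilon^2}+\log(2+H)\Big)\Big)\quad\text{rounds}.$$

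*(c) If $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $\mu\in(0,L]$, then $\mathbb Ef(x_{i,k})-f^*\le C\Delta(1-c\mu/L)^k$.*

**Remark 1.** The algorithm uses neither $\varepsilon$ nor $\mu$. By (1), part (a) also holds when time is counted in rounds, so it is directly comparable with the $o(1/\sqrt k)$ rate of [1]. That rate is stated for the last iterate, but its proof uses the claim that every summable positive sequence is $o(1/k)$, which fails without monotonicity. Our output rule avoids this step. For the last iterate, (2) gives $\nabla f(x_{i,k})\to0$ almost surely.

For the third result, consider arbitrary randomized algorithms in which each node makes at most $Q$ queries to $(f_i,\nabla f_i)$ before each round and after the last one. Messages may be any vectors with $\|z\|^2\le PA^2$, and *senders may observe what was received*.

**Theorem 3 (Lower Bound).** *Fix the graph and the constants $L_i$. Let $S_0,S_1$ be disjoint node sets, each of $\pi$-weight at least $\theta>0$, and put $d=\operatorname{dist}(S_0,S_1)+\operatorname{dist}(S_1,S_0)$. Suppose that*
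$$\varepsilon^2\le c\,\theta L\Delta,\qquad K\le c\,\nu\,\theta d\,L\Delta/\varepsilon^2 ,$$
*and that $P$ exceeds a fixed polynomial in $N,Q,K$ and $L\Delta/\varepsilon^2$. There is a noise obeying Definition 1 with the following property. For every $K$-round algorithm, there are objectives satisfying Assumption 1, with $H=\theta^{-1/2}$, for which every node's output $y$ has $\mathbb E\|\nabla f(y)\|^2\ge2\varepsilon^2$.*

**Remark 2.** On any graph, take two nodes at distance $D$ and give each at least a third of the total smoothness. Theorems 2 and 3 then show that, for given mean smoothness $L$, with $H=2$, small $\varepsilon$ and large dimension, the minimax number of rounds is
$$\Theta\big((1+\sigma^2/A^2)\,DL\Delta/\varepsilon^2\big),\tag{3}$$
with or without feedback. If all $L_i$ must be equal, as in [1], then (3) still holds whenever two sets of $\Omega(N)$ nodes are at distance $\Omega(D)$. Examples are paths, rings, grids of fixed dimension, stars and complete graphs. We do not claim optimality for equal $L_i$ on other graphs, such as expanders.

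### C. Proofs of the Main Theorems

We prove Theorems 1 and 2 in five steps. The lemmas are proved in Appendices A–D, and Theorem 3 in Appendix E.

*Step 1) A Convex Potential.* For a target $v\in\mathbb R^P$, define
$$\Phi_v(z,r)=r+\frac{8\|z-v\|^2}{r}.$$
The potential is large if the radius is large, and also if the radius understates the error.

**Lemma 1.** *For every $v$:*

*(a) $\Phi_v(z,r)\ge\|z-v\|$, and $\Phi$ is jointly convex in $(v,z,r)$.*

*(b) $\Phi_{h(v)}(h(z),r)\le\Phi_v(z,r)$ for every $1$-Lipschitz map $h$.*

*(c) Applying an arbitrary symbol multiplies $\Phi_v$ by at most $33$.*

*(d) The sender's state satisfies $\Phi_v(\xi(t))\le\frac34\Phi_v(\xi(t-1))+4\Phi_v(w(t))$.*

*Step 2) Stability of One Link.* Fix one of the trees, and let $\mathcal F_t$ be the history of the whole network at the end of that tree's step $t$. The next lemma collects standard coding facts.

**Lemma 2.** *(a) There is a sequence $(\tau_j)_{j\ge0}$ in $\mathbb F_2^6$ with the following property. If two bit sequences of length $t$ first differ at position $t-\ell+1$, then their encodings differ in at least $\ell/2$ of the last $\ell$ positions.*

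*(b) A block can be sent in $O(\nu)$ rounds, with coordinates $\pm A$, so that $\Pr(\text{block }t\text{ is received wrongly}\mid\mathcal F_{t-1})\le p:=2^{-112}$.*

We will compare old messages with the current iterate, which depends on later noise. To allow this, define for a random variable $Y\ge0$
$$[Y]_t=\inf\big\{(\mathbb EU^4)^{1/4}:\ U\ge Y,\ U\text{ is }\mathcal F_t\text{-measurable}\big\}.$$
This functional is monotone, subadditive and positively homogeneous. It is at least $(\mathbb EY^4)^{1/4}$, and it does not increase when the $\sigma$-field is enlarged.

**Lemma 3.** *Put $w(0)=(0,s_0)$. For any random vector $v$ and any random weight $\omega>0$, not necessarily adapted, every coded link satisfies*
$$[\omega\Phi_v(\hat\xi(t))]_t\le8\sum_{j=0}^t(3/4)^{t-j}\,[\omega\Phi_v(w(j))]_j .$$

*Step 3) Accuracy across the Network.* By Lemma 3, each hop loses a constant factor. By convexity, merging any number of children loses nothing. The total loss $e^{O(D)}$ is offset by the small input radius $\delta s_k$ and by $O(D)$ steps of geometric decay. To state the result, put
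$$e_k=\|G_k-g(x_k)\|,\qquad Z_k=\frac{e_k^4}{s_k^2},\qquad R_k=\sum_{j<k}2^{-(k-j)}s_j^2 .$$

**Lemma 4.** *For every $k$ and $i$, both $\mathbb EZ_k$ and $\mathbb E\big[\|x_{i,k}-x_k\|^4/s_k^2\big]$ are at most $\frac14\mathbb E[s_k^2+R_k]$.*

*Step 4) A Lyapunov Function.* Let
$$F_k=\frac{f(x_k)-f^*}{L},\qquad V_k=\frac{\|g(x_k)\|^4}{s_k^2}.$$
The term $V_k$ penalizes a step length that is too small for the current gradient. For fixed $k$, all these variables are bounded, since only finitely many blocks can have been received.

Suppose first that $\|G_k\|\ge5s_k$. By smoothness and the inequality $s_ke_k\le\frac34s_k^2+\frac14Z_k$,
$$F_{k+1}\le F_k-s_k\|G_k\|+s_ke_k+\tfrac12s_k^2\le F_k-\tfrac{15}4s_k^2+\tfrac14Z_k .$$
Convexity gives $(a+b)^4\le(5/4)^3a^4+5^3b^4\le2a^4+125b^4$. Hence
$$V_{k+1}\le\frac{(\|g(x_k)\|+s_k)^4}{4s_k^2}\le\tfrac12V_k+32s_k^2 .$$

Suppose instead that $\|G_k\|<5s_k$. Then $F_{k+1}=F_k$, and
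$$V_{k+1}\le\frac{4(5s_k+e_k)^4}{s_k^2}\le20000s_k^2+32Z_k .$$

We have $s_{k+1}^2=4s_k^2$ in the first case and $s_{k+1}^2=s_k^2/4$ in the second. With $a_0=1/80000$, both cases therefore give
$$F_{k+1}+s_{k+1}^2\le F_k+s_k^2-\tfrac34s_k^2+\tfrac14Z_k,\qquad a_0V_{k+1}\le\tfrac{a_0}2V_k+\tfrac14s_k^2+\tfrac14Z_k .$$
Define
$$\mathcal L_k=F_k+s_k^2+a_0V_k+\tfrac12R_k .$$
Add the two inequalities, and use $R_{k+1}=(R_k+s_k^2)/2$ and Lemma 4. This gives
$$\mathbb E\mathcal L_{k+1}\le\mathbb E\mathcal L_k-\mathbb E\big[\tfrac18(s_k^2+R_k)+\tfrac{a_0}2V_k\big].\tag{4}$$

*Step 5) Proving Theorems 1 and 2.* Smoothness gives $\|\nabla f(0)\|^2\le2L\Delta$. Thus $V_0\le4s_0^2$ and $\mathcal L_0\le3s_0^2$. Summing (4),
$$\sum_k\mathbb E[s_k^2+R_k]\le24s_0^2,\qquad\sum_k\mathbb EV_k\le480000s_0^2 .$$
By Lemma 4,
$$\mathbb E\|x_{i,k}-x_k\|^2\le\tfrac12\mathbb E\Big[s_k^2+\frac{\|x_{i,k}-x_k\|^4}{s_k^2}\Big]\le\mathbb E[s_k^2+R_k].\tag{5}$$
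This proves Theorem 1.

Since $\|g(x_k)\|^2=s_k\sqrt{V_k}$, the Cauchy–Schwarz inequality gives $\sum_k\mathbb E\|g(x_k)\|^2\le3395s_0^2$. Now (2) follows from
$$\|\nabla f(x_{i,k})\|^2\le2L^2\big(\|g(x_k)\|^2+\|x_{i,k}-x_k\|^2\big).$$

The indices $J_m$ are independent of the run, so
$$\mathbb E\sum_{m\ge0}2^m\|\nabla f(x_{i,J_m})\|^2=\sum_{k\ge1}\mathbb E\|\nabla f(x_{i,k})\|^2\le7000L\Delta .$$
The terms on the left therefore tend to zero, almost surely and in expectation. The index $m$ used for $y_{i,k}$ satisfies $2^m>k/4$, which proves (a). It also gives $\mathbb E\|\nabla f(y_{i,k})\|^2\le28000L\Delta/k$, and (b) follows from (1).

Under the hypothesis of (c),
$$F_k\le\frac L{2\mu}\|g(x_k)\|^2\le\frac L{4\mu}(s_k^2+V_k).$$
The decrement in (4) is then at least $c(\mu/L)\mathbb E\mathcal L_k$. Hence $\mathbb E\mathcal L_k\le3s_0^2(1-c\mu/L)^k$. By smoothness,
$$f(x_{i,k})-f^*\le L\big(F_k+\tfrac12\|g(x_k)\|^2+\|x_{i,k}-x_k\|^2\big).$$
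By (5), the right side has expectation at most $CL\,\mathbb E\mathcal L_k$. This proves (c). ∎

### D. The Role of the Amplitude $A$

The trade-off studied in [1] is between speed and the growth rate of the transmitted values. Equation (3) shows that no growth is needed, and places the transition at $A\approx\sigma$. Below this level, the optimal number of rounds is inversely proportional to the power $A^2$. Above it, more power gains only a constant factor, since Theorem 3 also applies with $\sigma=0$.

## V. Conclusion

Unbiased noise of bounded variance slows non-convex consensus optimization by a factor of order $1+\sigma^2/A^2$ in the minimax sense, whether or not the senders observe it. ZC-DGD attains this factor with two-valued transmissions and converges at rate $o(1/k)$.

The result has limits. The constants are large, and we report no experiments. Unlike ADC-DGD, the algorithm needs two precomputed trees, their weights, and bounds on $\sigma$, $\Delta$ and $H$. The lower bound uses high dimension and noise that is correlated across links, so particular channels may allow faster methods. A version based only on a consensus matrix is left open.

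## Appendix A: Proof of Lemma 1

Part (a) follows from the arithmetic–geometric mean inequality and the convexity of $(y,r)\mapsto\|y\|^2/r$. Part (b) is immediate.

Let the current pair be $(z,r)$, put $a=\|z-v\|$, and write $\Phi^+$ for the potential after one symbol. The symbol $*$ gives $\Phi^+=2r+4a^2/r$. A symbol $q$ gives
$$\Phi^+\le\frac r2+\frac{16(a+r)^2}r\le\frac{65}2r+\frac{32a^2}r .$$
Both are at most $33\Phi_v(z,r)$, which proves (c).

For (d), let the input be $(u,\rho)$ and put $b=\|u-v\|$. If the sender chooses a vector symbol, then $\rho\le r$ and the new center is within $r/16$ of $u$. Hence
$$\Phi^+\le\frac r2+\frac{16}r\Big(2b^2+\frac{r^2}{128}\Big)\le\frac58r+\frac{32b^2}\rho ,$$
which suffices.

If the sender chooses $*$, then $r<a+b+\rho$. Insert $a\le r/2+a^2/(2r)$ and $b\le\rho/2+b^2/(2\rho)$ to get $r<a^2/r+3\rho+b^2/\rho$. Therefore
$$\Phi^+=\frac34r+\frac54r+\frac{4a^2}r\le\frac34r+\frac{21}4\frac{a^2}r+\frac{15}4\rho+\frac54\frac{b^2}\rho\le\frac34\Phi_v(z,r)+4\Phi_v(u,\rho).\qquad∎$$

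## Appendix B: Proof of Lemma 2

(a) Draw the $\tau_j$ independently and uniformly. By linearity and shift invariance, it is enough to consider, for each $\ell$, the $2^{\ell-1}$ difference patterns of length $\ell$ that begin with $1$.

For a fixed pattern, the $j$-th output is $\tau_{j-1}$ plus a function of the earlier $\tau$'s. The $\ell$ outputs are thus independent and uniform. At least half of them vanish with probability at most $2^\ell64^{-\ell/2}=4^{-\ell}$. Since $\sum_{\ell\ge1}2^{\ell-1}4^{-\ell}=1/2$, a suitable sequence exists.

(b) There are binary codes of constant rate that correct a constant fraction of errors in polynomial time [22]. After padding and repetition, we can therefore encode $114P$ bits into $c_0P$ bits so that any $P$ errors are corrected, where $c_0$ is an absolute integer.

In one *attempt*, the sender writes the codeword as $c_0$ vectors in $\{\pm A\}^P$ and sends each of them $m=\lceil16c_0\nu\rceil$ times. The receiver averages the copies, takes signs and decodes.

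The noise terms are martingale differences. Conditionally on the history before the attempt, the averaged noise thus has expected total energy at most $c_0P\sigma^2/m$. Each wrong sign requires energy at least $A^2$. By Markov's inequality, the attempt fails with conditional probability at most $c_0\sigma^2/(mA^2)\le1/16$.

Make $113$ attempts and keep a most frequent result. An error requires at least $57$ failures, which has conditional probability at most $2^{113}16^{-57}\le p$. ∎

*Decoding errors.* Let $B(t,\ell)$ be the indicator that at least $\ell/4$ of the blocks $t-\ell+1,\dots,t$ are wrong. In particular, $B(t,0)=1$. A union bound over subsets and successive conditioning give
$$\mathbb E[B(t,\ell)\mid\mathcal F_{t-\ell}]\le2^\ell p^{\ell/4}=2^{-27\ell}.\tag{6}$$

Suppose a stream decoded at step $t$ first differs from the true stream at position $t-\ell+1$. The two encodings agree before that position and differ in at least $\ell/2$ positions from there on. On these last $\ell$ positions, the decoded encoding is at least as close to the received word as the true one. The triangle inequality then forces $B(t,\ell)=1$.

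*Decoding time.* Extend the minimizer from step $t-1$ by a zero bit. Let $\hat\ell$ be the largest $\ell$ such that its encoding disagrees with the received word in at least $\ell/4$ of the last $\ell$ positions. By the same triangle inequality, every minimizer at step $t$ agrees with it outside the last $\hat\ell$ positions. So $2^{\hat\ell}$ candidates suffice.

Suppose $\hat\ell=\ell\ge8$. If the old minimizer is wrong at some position up to $t-\ell$, then $B(t-1,\ell')=1$ for some $\ell'\ge\ell$. Otherwise, its minimality shows that at least $\ell/4-1\ge\ell/8$ of the last $\ell$ blocks are wrong. These events have total probability $O(2^{-13\ell})$. Hence $\mathbb E2^{\hat\ell}=O(1)$, and step $t$ takes expected time polynomial in $P$ and $t$.

## Appendix C: Proof of Lemma 3

Let $t-\ell+1$ be the first position at which any decoded stream is wrong, with $\ell=0$ if there is none. Then $B(t,\ell)=1$ by Appendix B. Also, $\hat\xi(t)$ is obtained from $\xi(t-\ell)$ by applying $\ell$ symbols. Lemma 1(c) and repeated use of Lemma 1(d) give
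$$\Phi_v(\hat\xi(t))\le4\sum_{\ell=0}^t33^\ell B(t,\ell)\sum_{j=0}^{t-\ell}(3/4)^{t-\ell-j}\,\Phi_v(w(j)).$$
This holds on every sample path for all $v$ at once, so $v$ may be random.

Multiply by $\omega$, and replace each $\omega\Phi_v(w(j))$ by an $\mathcal F_j$-measurable upper bound $U_j$. The right side becomes $\mathcal F_t$-measurable. For $j\le t-\ell$, (6) gives
$$\big(\mathbb E[B(t,\ell)U_j^4]\big)^{1/4}\le2^{-27\ell/4}(\mathbb EU_j^4)^{1/4}.$$
Since $33\cdot2^{-27/4}\le3/8$, Minkowski's inequality yields
$$[\omega\Phi_v(\hat\xi(t))]_t\le4\sum_{j=0}^t(3/4)^{t-j}(\mathbb EU_j^4)^{1/4}\sum_{\ell\ge0}2^{-\ell}.$$
Take the infimum over the $U_j$. ∎

## Appendix D: Proof of Lemma 4

Fix $k$, and put $\omega=s_k^{-1/2}$, $\vartheta=\lambda^T$ and $M_j=(\mathbb Es_j^2)^{1/4}$. We measure all pairs from iterations $0,\dots,k$ against targets determined by $x_k$:

- On the first tree, every target is $x_k$.
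- The pair $\eta_{i,j}$ has target $g_i(x_k)$.
- On the second tree, the link leaving $i$ has target $\Pi_i^{-1}\sum_l\pi_lg_l(x_k)$, where $l$ ranges over the subtree of $i$.

The *size* of a pair at step $t$ is $[\omega\Phi]_t$, with $\Phi$ taken at that pair's target. We call $(x_j,\delta s_j)$ and $\eta_{i,j}$ the *external* pairs of the first and second tree, respectively.

Every input is a fixed convex combination of external pairs and pairs decoded one step earlier. Its target is the same combination of their targets. By Lemma 1(a), its size is at most the largest of their sizes.

*Propagation along a tree.* Suppose that all initial pairs have size at most $b(0)$, and that all external pairs at step $t\ge1$ have size at most $b(t)$. Put
$$\beta(t)=\sum_{j=0}^t\lambda^{t-j}b(j).$$
We claim that every pair decoded at step $t$ has size at most
$$64^D\beta(t).\tag{7}$$

We prove the bound $64^n\beta(t)$ by induction on the length $n\le D$ of the longest chain of links ending with the given link. We have $b(j)\le\beta(j)$ and $\beta(j-1)\le\beta(j)/\lambda$. So the link's input at step $j$ has size at most $64^{n-1}\beta(j)/\lambda$. Also $\beta(j)\le\lambda^{-(t-j)}\beta(t)$ for $j\le t$. Lemma 3 now bounds the size of the decoded pair by
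$$8\cdot64^{n-1}\cdot\frac87\,\beta(t)\sum_{m\ge0}(6/7)^m=64^n\beta(t).$$

*The sources.* For $j\le k$, Step 5 of the algorithm guarantees
$$\|x_k-x_j\|\le2^{k-j}s_j,\qquad s_k\ge2^{-(k-j)}s_j .$$
Since $4\sqrt2\le6$, it follows that
$$\omega\Phi_{x_k}(x_j,\delta s_j)\le9\delta^{-1}6^{k-j}\sqrt{s_j}.$$
For $j=k$, the left side equals $\delta\sqrt{s_k}$. The variable $s_j$ is known when iteration $j$ begins. So during iteration $j$, the external pair of the first tree has size at most
$$b_j=9\delta^{-1}6^{k-j}M_j\quad(j<k),\qquad b_k=\delta M_k .$$
Every target has norm at most $(1+H)2^ks_0$. Hence every initial pair, on either tree, has size at most
$$b_*=9(1+H)^26^kM_0 .$$

*The first tree.* For $h\le j$ we have $\sum_{t\in I_h}\lambda^{t_j-t}\le8\vartheta^{j-h}$. By (7), the pair $(x_{i,j},r_{i,j})$ has size at most
$$Y_j=64^D\Big(\lambda^{t_j}b_*+8\sum_{h\le j}\vartheta^{j-h}b_h\Big).$$
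This also holds at the root.

*The second tree.* Its steps in $I_j$ take place after step $t_j$ of the first tree. By Lemma 1(b), the pair $\eta_{i,j}$ therefore has size at most $Y_j$ at each of these steps. The root's final combination has target $g(x_k)$. By (7) and convexity, its size is at most
$$Y=64^D\Big(\lambda^{t_k}b_*+8\sum_{j\le k}\vartheta^{k-j}Y_j\Big).$$
Note that $Y\ge Y_k$. By Lemma 1(a), both expectations in Lemma 4 are at most $Y^4$.

*Bounding $Y$.* Substitute the $Y_j$. Using $\vartheta^{k-j}\lambda^{t_j}=\lambda^{t_k}$, $n+1\le2^n$ and $64^{2D+1}=1/(64\delta)$, we get
$$Y\le64^{2D}\Big((8k+9)\lambda^{t_k}b_*+64\sum_{h\le k}(k-h+1)\vartheta^{k-h}b_h\Big)\le\frac1{64}\Big(\frac{2^k\lambda^{t_k}b_*}\delta+\sum_{h\le k}\frac{(2\vartheta)^{k-h}b_h}\delta\Big).$$
The choice of $T$ gives $12\vartheta\le\delta^2/18$. The terms in the last bracket are then bounded as follows.

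- The term $h=k$ equals $M_k$.
- A term $h<k$ equals $9\delta^{-2}(12\vartheta)^{k-h}M_h\le2^{-(k-h)}M_h$.
- By the choice of $T_0$, the first term is at most $9\delta^{-1}\vartheta(12\vartheta)^kM_0\le2^{-k}M_0$.

Thus $Y\le\frac1{32}\sum_{h\le k}2^{-(k-h)}M_h$. The weights sum to at most $2$, so Jensen's inequality gives
$$Y^4\le\frac8{32^4}\sum_{h\le k}2^{-(k-h)}\mathbb Es_h^2\le\frac14\mathbb E[s_k^2+R_k].\qquad∎$$

## Appendix E: Proof of Theorem 3

*The noise.* Each round is independently *open* with probability $1/\nu$. In an open round, every transmitted vector $z$ is received as $\nu z$. In the other rounds, it is received as $0$. This noise is unbiased, and its second moment is $(\nu-1)\|z\|^2\le P\sigma^2$.

*The chain.* Let $\psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\psi(t)=0$ otherwise. Let $\phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}du$. For $y\in\mathbb R^n$, with $y_0=1$, put
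$$\Gamma(y)=\sum_{j=1}^n\big[\psi(-y_{j-1})\phi(-y_j)-\psi(y_{j-1})\phi(y_j)\big].$$
We use the following facts from [18, Lemmas 1–3].

- The functions $\psi,\phi$ are smooth, and they and their first two derivatives are bounded.
- $\Gamma(0)-\inf\Gamma\le12n$, and $\|\nabla\Gamma\|\le23\sqrt n$ everywhere.
- If $|y_n|<1$, then some $j$ has $|y_j|<1$ and $|\partial_j\Gamma(y)|>1$.

For $b\in\{0,1\}$, let $\Gamma_b$ be the sum of the terms with $j\equiv b\pmod2$. Let $U=(u_1,\dots,u_n)$ be a uniformly random orthonormal frame in $\mathbb R^P$. Define
$$R=230\sqrt n,\qquad\kappa(x)=(1+\|x\|^2/R^2)^{-1/2},\qquad\chi(x)=\kappa(x)x,$$
$$h_b(x)=\Gamma_b(U^\top\chi(x))+\|x\|^2/20,\qquad h=h_0+h_1 .$$

We have $\|\chi\|\le R$. The Jacobian of $\chi$ is $\kappa(I-\chi\chi^\top/R^2)$, which has norm at most $1$ and is $O(1/R)$-Lipschitz. The terms of $\Gamma_b$ involve disjoint sets of variables, so its Hessian has norm $O(1)$ and its gradient has norm $O(\sqrt n)$. Hence $\nabla h_b$ is $\ell_0$-Lipschitz for an absolute constant $\ell_0\ge1$.

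As in [18],
$$|\langle u_n,\chi(x)\rangle|<1\quad\Longrightarrow\quad\|\nabla h(x)\|\ge1/3.\tag{8}$$
Indeed, if $\|x\|\ge R$, then $\|\nabla h(x)\|\ge R/5-23\sqrt n\ge1$. Otherwise $\kappa\ge1/\sqrt2$. Taking $j$ from the third fact at $y=U^\top\chi(x)$, we obtain
$$|\langle u_j,\nabla h(x)\rangle|\ge\kappa\Big(1-\frac{23\sqrt n}R\Big)-\frac1{5\kappa}\ge\frac13 .$$

*The objectives.* Put
$$\zeta=\frac{6\ell_0\varepsilon}{\theta L},\qquad n=\Big\lfloor\frac{\theta L\Delta}{432\,\ell_0\varepsilon^2}\Big\rfloor .$$
For small $c$, we have $n\ge3$. Define
$$f_i(x)=\frac{\theta L_i\zeta^2}{\ell_0\,\pi(S_b)}\,h_b(x/\zeta)\quad\text{for }i\in S_b,$$
and $f_i=0$ at the other nodes. Then $\nabla f_i$ is $L_i$-Lipschitz, and $f(x)=(\theta L\zeta^2/\ell_0)\,h(x/\zeta)$. It follows that $f(0)-f^*\le12n\theta L\zeta^2/\ell_0\le\Delta$.

Since $\|\nabla h_b(0)\|\le\sqrt e$, we also have $\|g_i(0)\|\le\sqrt e\,\zeta/\ell_0\le s_0/\sqrt\theta$. Whenever (8) applies at $x/\zeta$, it gives $\|\nabla f(x)\|\ge2\varepsilon$.

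*Levels.* Read the indices of $S$ modulo $2$. Put $w_1=0$ and $w_{j+1}=w_j+\operatorname{dist}(S_j,S_{j+1})$. Then
$$w_n\ge\lfloor(n-1)/2\rfloor d\ge nd/4 .$$
After $w$ open rounds, define the level of node $i$ as
$$m_i(w)=\max\{j\ge1:\ w_j+\operatorname{dist}(S_j,i)\le w\},$$
with value $0$ if the set is empty. Levels are nondecreasing in $w$, and $m_{i'}(w)\le m_i(w+1)$ for every link $i'\to i$.

For $i\in S_b$, the level has parity $b$. Indeed, if an index $j$ of the other parity belongs to the set, then so does $j+1$. For $i\in S_1$, the index $1$ always belongs to it.

*A truncated run.* Fix the algorithm's random seeds and the set of open rounds. Both are independent of $U$. We may assume that each node makes exactly $Q$ queries at each opportunity.

Consider the run in which each node's oracle omits all terms of $\Gamma_b$ whose index exceeds the node's current level. By induction over queries and rounds, everything node $i$ knows after $w$ open rounds is a function of the $u_j$ with $j\le m_i(w)$. Feedback does not change this, since it is determined by the node's own message and the set of open rounds.

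Let $x$ be a query or output made at level $m$ in this run, and let $m<j\le n$. Given $u_1,\dots,u_m$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension at least $P-n$. By Chebyshev's inequality,
$$\Pr\big(|\langle u_j,\chi(x/\zeta)\rangle|\ge\tfrac12\big)\le\frac{4R^2}{P-n}.$$
Take $P\ge n+16R^2nN((K+1)Q+1)$. Then, with probability at least $3/4$, none of these events occurs.

In that case the truncated run coincides with the true run. To see this, note that by parity, a term omitted at level $m$ has index $j\ge m+2$. So $|y_{j-1}|<1/2$ at the query, and the term vanishes in a neighborhood of it.

*Conclusion.* For small $c$, we have $K\le\nu nd/16$. The expected number of open rounds is $K/\nu$. By Markov's inequality, with probability at least $3/4$, fewer than $nd/4$ rounds are open, and then all levels stay below $n$.

Both events hold together with probability at least $1/2$. When they do, (8) shows that every output $y$ has $\|\nabla f(y)\|\ge2\varepsilon$. By averaging, this also has probability at least $1/2$ for some fixed $U$. For that instance, $\mathbb E\|\nabla f(y)\|^2\ge2\varepsilon^2$ at every node. ∎
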